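# The Ziv-Zakai Bound for Sums of Independent Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stam's inequality and the entropy power inequality say that the high-noise limits of the Cramér-Rao and maximum entropy bounds are superadditive over independent sums. This paper shows that the Ziv-Zakai bound without valley-filling is superadditive as well. The result holds for all priors with a density, both at high noise and under independent observations through arbitrary dominated channels. The high-noise equality cases are determined. For a sum of i.i.d. parameters, observed through independent copies of such a channel with an estimation error ε of finite fourth moment, the gap between the minimum mean squared error and the bound converges to (E[ε³])²/(6(E[ε²])²), with or without valley-filling. Examples show that valley-filling can destroy superadditivity, and that the high-noise limit need not increase along the central limit theorem.**

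## I. Introduction

Consider estimating a scalar random variable $X$ from an observation $\mathbf Y$. The best achievable performance is the minimum mean squared error (MMSE),
$$\mathrm{mmse}(X|\mathbf Y)=\mathbb E[\varepsilon^2],\qquad \varepsilon=X-\mathbb E[X|\mathbf Y].$$
Three standard lower bounds on it are the Bayesian Cramér-Rao (CR) bound, the maximum entropy bound, and the Ziv-Zakai bound [1], [2]. The last is built from binary tests.

**Definition 1.** *Let $X$ have probability density function (pdf) $f_X$. Let $P_e(x,x')$ be the least error probability in testing $X=x$ against $X=x'$ from $\mathbf Y$, with prior weights proportional to $f_X(x)$ and $f_X(x')$. Put*
$$G(h)=\int \big(f_X(x)+f_X(x+h)\big)P_e(x,x+h)\,\mathrm dx.$$
*The Ziv-Zakai bounds without and with valley-filling are*
$$\mathsf{LB_{ZZ}}(X|\mathbf Y)=\frac12\int_0^\infty G(h)\,h\,\mathrm dh,\qquad \overline{\mathsf{LB_{ZZ}}}(X|\mathbf Y)=\frac12\int_0^\infty \sup_{h'\ge h}G(h')\,h\,\mathrm dh .$$

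They satisfy $\mathsf{LB_{ZZ}}\le\overline{\mathsf{LB_{ZZ}}}\le\mathrm{mmse}$. Dytso, Cardone and Zieder [3] showed that, for a broad family of channels, the two bounds converge at high noise to their values for an uninformative observation. These values are denoted by $\mathbb V(X)$ and $\overline{\mathbb V}(X)$. The first is $\mathbb V(X)=\mathbb V(f_X)$, where, for integrable $f\ge0$,
$$\mathbb V(f)=\frac14\iint\min\{f(x),f(x')\}\,|x-x'|\,\mathrm dx\,\mathrm dx'. \tag{1}$$
When $\mathsf{Var}(X)$ is finite, $\mathbb V(X)=\mathsf{Var}(X)$ exactly for symmetric unimodal pdfs [2]–[4]. Jeong, Dytso and Cardone [4] also showed that the bounds tensorize when a *vector* of independent parameters is estimated. Here we study the estimation of their *sum*.

*Notation.* $|A|$ is Lebesgue measure, $*$ is convolution, and $x_+=\max\{x,0\}$. Sets are compared up to null sets. The *level sets* of a pdf $f$ are the non-null sets $\{f>r\}$, $r>0$. We call $f$ *unimodal* if they are intervals, and *symmetric unimodal* if they are concentric intervals. We write $\ell(f)=|\{f>0\}|\in(0,\infty]$.

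### A. Observation Models Under Consideration

We consider pairs $(X_i,\mathbf Y_i)$, $1\le i\le n$, under two assumptions.

**A1:** Each $X_i$ has a pdf, and its channel is dominated. That is, $P_{\mathbf Y_i|X_i=x}$ has a density with respect to a σ-finite measure that does not depend on $x$.

**A2:** The pairs are independent.

Gaussian and Poisson channels at any noise level are dominated, and so is the uninformative channel. Whenever the MMSE appears, we also assume $\mathbb E|X_i|<\infty$.

Write $S_n=X_1+\dots+X_n$ and $\mathbf Y^n=(\mathbf Y_1,\dots,\mathbf Y_n)$. The bounds for $S_n$ are the scalar bounds of Definition 1 for the pair $(S_n,\mathbf Y^n)$, which again satisfies A1. Under A1 the posterior has a pdf $f_{X|\mathbf Y}$, and the optimal test picks the hypothesis where it is larger. Hence
$$G(h)=\mathbb E\int\min\{f_{X|\mathbf Y}(x),f_{X|\mathbf Y}(x+h)\}\,\mathrm dx,\qquad \mathsf{LB_{ZZ}}(X|\mathbf Y)=\mathbb E\big[\mathbb V(f_{X|\mathbf Y})\big]. \tag{2}$$

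### B. Goals and Contributions

At high noise the CR bound becomes $1/J(X)$, where $J$ is the Fisher information. The maximum entropy bound becomes the entropy power $N(X)$. For independent summands, the inequalities of Stam and Shannon [5], [6] read
$$\frac1{J(X_1+X_2)}\ge\frac1{J(X_1)}+\frac1{J(X_2)},\qquad N(X_1+X_2)\ge N(X_1)+N(X_2). \tag{3}$$
Both functionals also increase along the central limit theorem [7].

The functional $\mathbb V$ is a third lower bound on the variance that is translation invariant and scales quadratically. Our goal is to decide whether it obeys the same laws. Section II-A proves the analogue of (3) and finds its equality cases. Section II-B finds the limiting gap to the MMSE for many summands. Section II-C gives examples, including a failure of monotonicity. Section II-D compares the results with known inequalities.

## II. Main Results

### A. Superadditivity

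The first theorem is proved in Appendix A.

**Theorem 1.** *If $X_1$ and $X_2$ are independent and have pdfs, then*
$$\mathbb V(X_1+X_2)\ge\mathbb V(X_1)+\mathbb V(X_2). \tag{4}$$
*More generally, under* **A1** *and* **A2**,
$$\mathsf{LB_{ZZ}}(S_n|\mathbf Y^n)\ge\sum_{i=1}^n\mathsf{LB_{ZZ}}(X_i|\mathbf Y_i). \tag{5}$$

No smoothness, shape or moment condition is needed. Since the MMSE is additive, the gap to a finite MMSE for the sum never exceeds the sum of the individual gaps.

*Remark 1.* The Ziv-Zakai bound on the $\nu$-th absolute moment of the error replaces the weight $h/2$ by $\nu h^{\nu-1}/2^\nu$. Appendix A proves (4) and (5) for every $\nu\ge2$. For $0<\nu<2$ they fail for i.i.d. Gaussians, where the bound is tight and $2^{\nu/2}<2$.

The equality cases are derived in Appendix B.

**Theorem 2.** *Let $X_1,X_2$ be independent, with pdfs $f_1,f_2$ and with $\mathbb V(X_1),\mathbb V(X_2)<\infty$. Equality holds in (4) if and only if, after possibly exchanging the indices:*

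1. *$f_1$ is unimodal and $f_2$ is symmetric unimodal; and*
2. *for any two non-concentric level intervals of $f_1$, the left endpoints are at least $\ell(f_2)$ apart, and so are the right endpoints.*

*In particular, if $\ell(f_1)=\ell(f_2)$, finite or not, equality holds if and only if both pdfs are symmetric unimodal.*

Thus, for i.i.d. summands of finite variance, passing from $X_1$ to $(X_1+X_2)/\sqrt2$ strictly improves the high-noise bound unless it is already tight.

### B. Asymptotics for Many Summands

The next theorem is proved in Appendix C.

**Theorem 3.** *Let $(X_i,\mathbf Y_i)$ be i.i.d. copies of a pair $(X,\mathbf Y)$ that satisfies* **A1** *and has $\sigma^2=\mathbb E[\varepsilon^2]<\infty$, so that $\mathrm{mmse}(S_n|\mathbf Y^n)=n\sigma^2$. Then*
$$\lim_{n\to\infty}\frac{\mathsf{LB_{ZZ}}(S_n|\mathbf Y^n)}{n\sigma^2}=1. \tag{6}$$
*If moreover $\mathbb E[\varepsilon^4]<\infty$, then*
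$$\lim_{n\to\infty}\Big(n\sigma^2-\mathsf{LB_{ZZ}}(S_n|\mathbf Y^n)\Big)=\lim_{n\to\infty}\Big(n\sigma^2-\overline{\mathsf{LB_{ZZ}}}(S_n|\mathbf Y^n)\Big)=\frac{(\mathbb E[\varepsilon^3])^2}{6\sigma^4}. \tag{7}$$

Under the fourth moment condition, the gap therefore stays bounded while the MMSE grows linearly. For a unit exponential prior at high noise, the gap is $1/2$ at $n=1$ [3] and tends to $2/3$. Valley-filling does not change the limit, and neither does the use of more than two hypotheses (Remark 2).

### C. Examples

The computations for Examples 2–4 are in Appendix D.

**Example 1** (equality without tightness). Let $f_1$ be the equal mixture of the uniform pdfs on $(0,4)$ and $(1,2)$, and let $f_2$ be uniform on $(0,1)$. Theorem 2 gives equality in (4), although $f_1$ is not symmetric and so $\mathbb V(X_1)<\mathsf{Var}(X_1)$. □

**Example 2** (valley-filling). Let $X_1=2B_1+\delta U_1$ and $X_2=3B_2+\delta U_2$. Here the $B_i$ are Bernoulli$(1/8)$, the $U_i$ are uniform on $(0,1)$, and all four are independent. As $\delta\downarrow0$,
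$$\overline{\mathbb V}(X_1+X_2)\to\tfrac{11}{32},\qquad\overline{\mathbb V}(X_1)+\overline{\mathbb V}(X_2)\to\tfrac{13}{32}.$$
Hence $\overline{\mathbb V}$ is not superadditive. □

**Example 3** (no monotonicity). Let the $X_i$ be i.i.d. with law $\frac12\mathcal N(-1,\frac13)+\frac12\mathcal N(1,\frac13)$. Then
$$\mathbb V(S_3/\sqrt3)<\mathbb V(S_2/\sqrt2)=\mathsf{Var}(X_1).$$
By Theorem 1, $\mathbb V(S_n/\sqrt n)$ cannot decrease when $n$ is replaced by a multiple. It can, however, decrease from $n$ to $n+1$. □

**Example 4** (the fourth moment). There is a symmetric pdf, with finite moments of every order below four, whose i.i.d. sums satisfy
$$\limsup_{n\to\infty}\big(\mathsf{Var}(S_n)-\mathbb V(S_n)\big)=\infty.$$
So no lower moment suffices for the first limit in (7). □

### D. Comparison with Rearrangement and Entropy Inequalities

Let $X^\sharp$ have as its pdf the symmetric decreasing rearrangement of $f_X$. Riesz's inequality, used as by Wang and Madiman [8], shows that $\mathsf{Var}(X^\sharp)$ is superadditive. This gives (4) for unimodal summands, for which $\mathbb V(X)=\mathsf{Var}(X^\sharp)$.

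For multimodal pdfs, however, rearrangement discards the distances between modes, which the Ziv-Zakai bound is designed to capture. For the uniform pdf on $(-b,-a)\cup(a,b)$ considered in [3], $\mathbb V(X)=(b-a)(a+2b)/6$, whereas $\mathsf{Var}(X^\sharp)=(b-a)^2/3$.

Our proof keeps these distances. It uses a continuous version of the symmetric chain decomposition of de Bruijn, Tengbergen and Kruyswijk [9], together with an exact count of the pairs of points on a common chain. Sperner theory was applied to independent sums by Madiman, Wang and Woo [10], to obtain majorization and Rényi entropy inequalities.

For finite entropy and fourth moment, Bobkov, Chistyakov and Götze [11] showed that the relative entropy of $S_n$ from the matching Gaussian is $\kappa^2/(12n)+o(1/n)$, where $\kappa$ is the skewness of $X$. Together with (7), this gives $\mathbb V(S_n)-N(S_n)\to0$ under those assumptions. The Fourier step in Appendix C follows the scheme of their paper [12], but needs no entropy assumption.

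## Appendix A: Proof of Theorem 1

Let $k:[0,\infty)\to[0,\infty)$ satisfy $k(h+h')\ge k(h)+k(h')$, so that $k(0)=0$. Put
$$\mathbb V_k(f)=\iint_{x<x'}\min\{f(x),f(x')\}\,k(x'-x)\,\mathrm dx\,\mathrm dx'=\int_0^\infty\mathbb V_k(1_{\{f>r\}})\,\mathrm dr. \tag{8}$$
The choice $k(h)=h/2$ gives $\mathbb V$. The weights of Remark 1 are admissible for $\nu\ge2$.

**Lemma 1.** *Let $A,B$ be Borel sets of measures $\alpha,\beta\in(0,\infty)$, and let $\tau=\min\{\alpha,\beta\}$. There are sets $C_t$, $0<t<\tau$, with $|C_t|=\alpha+\beta-2t$, such that*
$$\int_0^\tau1_{C_t}\,\mathrm dt=1_A*1_B\quad\text{a.e.}, \tag{9}$$
$$\int_0^\tau\mathbb V_k(1_{C_t})\,\mathrm dt\ge\beta\,\mathbb V_k(1_A)+\alpha\,\mathbb V_k(1_B). \tag{10}$$
*For linear $k$, (10) is an equality. If $A$ and $B$ are intervals, each $C_t$ is an interval centered at the sum of their centers.*

*Proof.* For $0<u<\alpha$, let $a(u)=\inf\{x:|A\cap(-\infty,x]|\ge u\}$. This map is strictly increasing and carries Lebesgue measure on $(0,\alpha)$ to Lebesgue measure on $A$. Define $b(v)$ from $B$ in the same way.

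Cut the rectangle $(0,\alpha)\times(0,\beta)$ into hooks. Hook $t$ is the path, parameterized by $s=u+v\in(t,\alpha+\beta-t)$,
$$(u,v)=\begin{cases}(s-t,\ t),& s\le\alpha\quad\text{(horizontal leg)},\\(\alpha-t,\ s-\alpha+t),& s>\alpha\quad\text{(vertical leg)}.\end{cases}$$
The map $(t,s)\mapsto(u,v)$ is an area-preserving bijection onto the rectangle, with $t=\min\{v,\alpha-u\}$. Along hook $t$, the function $a(u)+b(v)$ is strictly increasing. It carries $\mathrm ds$ to Lebesgue measure on
$$C_t=\Big(\big(A\cap(-\infty,a(\alpha-t)]\big)+b(t)\Big)\cup\Big(a(\alpha-t)+\big(B\cap(b(t),\infty)\big)\Big),$$
because the two pieces lie on opposite sides of $a(\alpha-t)+b(t)$. This gives the value of $|C_t|$ and the claim about intervals. Integrating over $t$ gives (9).

For (10), consider pairs of points $(u,v)$, $(u',v')$ on a common hook, under the measure $\mathrm dt\,\mathrm ds\,\mathrm ds'$ on $\{s<s'\}$. The left side of (10) is the integral of
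$$k\big(a(u')-a(u)+b(v')-b(v)\big)\ \ge\ k\big(a(u')-a(u)\big)+k\big(b(v')-b(v)\big). \tag{11}$$
Only pairs with $u<u'$ contribute to the first term on the right. For such a pair, the first point is on the horizontal leg, and there are two cases.

- The second point is on the horizontal leg. Given $(u,u')$, the index $t$ ranges over $(0,\min\{\beta,\alpha-u'\})$.
- The second point is on the vertical leg. Then $t=\alpha-u'$, and $v'$ ranges over an interval of length $(\beta-t)_+$.

The image measure of $(u,u')$ on $\{u<u'\}$ therefore has the constant density
$$\min\{\beta,\alpha-u'\}+\big(\beta-(\alpha-u')\big)_+=\beta.$$
Similarly, $(v,v')$ has density $\min\{\alpha,v\}+(\alpha-v)_+=\alpha$ on $\{v<v'\}$. So the right side of (11) integrates to the right side of (10). For linear $k$, (11) is an equality. ∎

Now apply Lemma 1 to the level sets $A_r=\{f_1>r\}$ and $B_{r'}=\{f_2>r'\}$. This produces sets $C_\omega$ indexed by $\omega=(r,r',t)$, and their explicit formula makes $1_{C_\omega}(z)$ jointly measurable. Let $E_z=\{\omega:z\in C_\omega\}$. By (9), $|E_z|=(f_1*f_2)(z)$ for a.e. $z$. Clearly
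$$\min\{|E_z|,|E_{z'}|\}\ge|E_z\cap E_{z'}|. \tag{12}$$
Therefore
$$\begin{aligned}\mathbb V_k(f_1*f_2)&\overset{(a)}{\ge}\int\mathbb V_k(1_{C_\omega})\,\mathrm d\omega\\&\overset{(b)}{\ge}\iint\Big(|B_{r'}|\,\mathbb V_k(1_{A_r})+|A_r|\,\mathbb V_k(1_{B_{r'}})\Big)\mathrm dr\,\mathrm dr'\\&\overset{(c)}{=}\mathbb V_k(f_1)+\mathbb V_k(f_2),\end{aligned} \tag{13}$$
where (a) uses (12), (b) uses (10), and (c) uses (8) and $\int f_i=1$. This proves (4).

Under A2, the posterior pdf of $S_n$ is the convolution of the posteriors $f_{X_i|\mathbf Y_i}$. Iterating (4) and averaging by means of (2) proves (5). ∎

## Appendix B: Proof of Theorem 2

For $k(h)=h/2$, step (b) of (13) is an equality. So (4) is an equality if and only if (12) is one for a.e. $(z,z')$. By Tonelli's theorem, this is equivalent to
$$0=\iint|E_z\setminus E_{z'}|\,|E_{z'}\setminus E_z|\,\mathrm dz\,\mathrm dz'=\iint|C_\omega\setminus C_{\omega'}|\,|C_{\omega'}\setminus C_\omega|\,\mathrm d\omega\,\mathrm d\omega'.$$
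In words, almost every two of the sets $C_\omega$ must be nested.

*Necessity.* Let $\mathcal C$ be the essential range of $\omega\mapsto1_{C_\omega}$ in the separable space $L^1(\mathbb R)$. It is closed and contains almost every $C_\omega$. Being nested is a closed condition, so any two members of $\mathcal C$ are nested.

For a.e. $(r,r')$, the sets $C_t$ built from $A=A_r$ and $B=B_{r'}$ belong to $\mathcal C$ for a.e. $t$. They are then nested and have measure below $|A|+|B|$. By (9),
$$|\{1_A*1_B>0\}|\le|A|+|B|.$$
The set on the left contains $A^\circ+B^\circ$, where $^\circ$ denotes the set of Lebesgue density points.

We now use the equality case of the one-dimensional Brunn-Minkowski inequality [13]: if two sets of finite positive measure have a sumset of outer measure at most the sum of their measures, then both are intervals up to null sets. Thus almost all level sets of $f_1$ and $f_2$ are intervals. Since $A_\rho\uparrow A_r$ as $\rho\downarrow r$, all of them are, and their endpoints are right-continuous in the level. By Lemma 1, *every* $C_\omega$ is then a limit of members of $\mathcal C$. Hence all the $C_\omega$ are nested.

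Two intervals whose centers are $d$ apart are nested if and only if their lengths differ by at least $2d$. Suppose $f_1$ has level intervals of lengths $\alpha<\alpha'$ whose centers are $d>0$ apart. Pair both with one level interval of $f_2$, of length $\beta$. The resulting sets $C_t$ have lengths filling the ranges
$$(|\alpha-\beta|,\ \alpha+\beta)\quad\text{and}\quad(|\alpha'-\beta|,\ \alpha'+\beta).$$
These ranges must be at least $2d$ apart, so $|\alpha'-\beta|\ge\alpha+\beta+2d$. This forces $\alpha'>\beta$. Taking the supremum over $\beta$ gives
$$\frac{\alpha'-\alpha}2-d\ge\ell(f_2). \tag{14}$$
The left side is the smaller of the two endpoint distances, so (14) is condition 2. It also implies $\ell(f_2)<\ell(f_1)$. By symmetry, at most one of the two pdfs has non-concentric level intervals, which gives condition 1.

*Sufficiency.* Under conditions 1 and 2, all the $C_\omega$ are intervals. Two of them whose centers are $d>0$ apart come from level intervals of $f_1$ that satisfy (14). Their lengths differ by at least $\alpha'-\alpha-2\ell(f_2)\ge2d$, so they are nested. ∎

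## Appendix C: Proof of Theorem 3

We first prove (7), and assume $\mathbb E[\varepsilon^4]<\infty$ until the final step. Constants $c,C>0$ depend only on the law of $(X,\mathbf Y)$ and on any displayed subscript. Throughout, $n$ is large.

Let $\varepsilon_i=X_i-\mathbb E[X_i|\mathbf Y_i]$ and define
$$s^2=\sum_i\mathbb E[\varepsilon_i^2|\mathbf Y_i],\qquad\gamma=s^{-3}\sum_i\mathbb E[\varepsilon_i^3|\mathbf Y_i],\qquad L=s^{-4}\sum_i\mathbb E[\varepsilon_i^4|\mathbf Y_i].$$
By Cauchy-Schwarz, $\gamma^2\le L$ and $L\ge1/n$. Let $p$ be the conditional pdf of $T=s^{-1}\sum_i\varepsilon_i$ given $\mathbf Y^n$. By (2),
$$n\sigma^2-\mathsf{LB_{ZZ}}(S_n|\mathbf Y^n)=\mathbb E\big[s^2(1-\mathbb V(p))\big]. \tag{15}$$

### A. Typical Observations

Call an observation *regular* if the conditional pdf $f$ of its error satisfies $\int_{-K}^Kf\,1_{\{f\le K\}}\ge1/2$. Fix $K\ge1$ so large that this has probability at least $1/2$. For a regular observation,
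$$\Big|\int e^{\mathrm i\zeta x}f(x)\,\mathrm dx\Big|\le e^{-c\min\{\zeta^2,1\}}. \tag{16}$$
To see this, write the left side as $\int f(x)\cos(\zeta x-\theta)\,\mathrm dx$. For $0<\lambda<1$, the points of $[-K,K]$ where $\zeta x-\theta$ is within $\lambda\min\{|\zeta|,1\}$ of $2\pi\mathbb Z$ have measure at most $2\lambda(K+2)$. For $\lambda=1/(8K(K+2))$, the remaining points carry mass at least $1/4$, which gives (16).

Let $m=\lfloor n/10\rfloor$, and let $\mathcal G$ be the event that:

- (i) at least $4m$ observations are regular;
- (ii) $|s^2-n\sigma^2|\le n\sigma^2/2$; and
- (iii) $L\le1$.

The averages $Q_n=n^{-1}\sum_i\mathbb E[\varepsilon_i^4|\mathbf Y_i]$ are uniformly integrable. So are the variables $W_n=(s^2-n\sigma^2)^2/n$, by the central limit theorem and the constancy of their means. The law of large numbers gives $L\to0$ a.s. and $\mathbb P(\mathcal G)\to1$. Under (ii),
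$$s^2L\le CQ_n. \tag{17}$$
If (ii) fails, then $s^2\le6W_n/\sigma^2$. If (ii) holds and (iii) fails, then $s^2\le CQ_n$. Finally, (i) fails with exponentially small probability, and $s^2\le Cn$ under (ii). Together these facts give
$$\mathbb E[s^21_{\mathcal G^c}]\to0. \tag{18}$$

In Subsections B–D we condition on a value of $\mathbf Y^n$ in $\mathcal G$.

### B. An Edgeworth Approximation

Let $\phi$ be the standard normal pdf, and let $q(x)=\gamma(x^3-3x)/6$, so that $\int\phi q^2=\gamma^2/6$.

**Lemma 2.** *We can write $p=\tilde p+e$ with $\tilde p,e\ge0$ and $\tilde p=\phi(1+q)+r$, where*
$$\int(1+|x|^3)\,e\le CL^2,\qquad\|(1+|x|^3)\,r\|_2\le CL.$$

*Proof.* Let $\chi$ be the characteristic function of $T$. Let $g(t)=e^{-t^2/2}(1+\gamma(\mathrm it)^3/6)$ be the Fourier transform of $\phi(1+q)$. Below, $0\le j\le3$.

First let $|t|\le L^{-1/6}$. The characteristic function of each $\varepsilon_i/s$ is then within $1/2$ of $1$. The fourth derivative of its logarithm is therefore at most a constant times its fourth moment. Summing over $i$ and using Taylor's formula,
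$$\chi=e^{-t^2/2+\Lambda},\qquad\Lambda=\gamma(\mathrm it)^3/6+\Delta,\qquad|\Delta^{(j)}|\le CL|t|^{4-j}.$$
Here $|\Lambda|\le C$ and $|\Lambda^{(j)}|\le C\sqrt L(1+t^4)$. Since $\chi-g=e^{-t^2/2}(e^\Lambda-1-\Lambda+\Delta)$, we obtain
$$|(\chi-g)^{(j)}(t)|\le CLe^{-ct^2}. \tag{19}$$

Next, split the indices into four blocks of $m$ regular indices and a fifth block containing the rest. Accordingly, $\chi=\chi_1\cdots\chi_5$. Each block's contribution to $T$ has fourth moment at most $3+L\le4$, so the first three derivatives of each $\chi_l$ are bounded. Every term in Leibniz's formula leaves one of $\chi_1,\dots,\chi_4$ undifferentiated. By (16) and (ii),
$$|\chi^{(j)}(t)|\le C\sum_{l\le4}|\chi_l(t)|\le Ce^{-ct^2},\qquad|t|\le s.$$
Also $|g^{(j)}(t)|\le Ce^{-ct^2}$. Since $1\le Lt^6$ for $|t|\ge L^{-1/6}$, (19) extends to all $|t|\le s$.

Let $f_i$ be the conditional pdf of $\varepsilon_i$. Consider the event that each of the first four blocks contains an index with $f_i(\varepsilon_i)\le K$. Let $\tilde p$ be the subdensity of $T$ on this event, and let $e=p-\tilde p$. The complement has probability at most $4\cdot2^{-m}$, so Hölder's inequality gives
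$$\int(1+|x|^3)\,e\le C2^{-m/4}.$$
The same bound holds for $|(\tilde\chi-\chi)^{(j)}|$, where $\tilde\chi=\tilde\chi_1\cdots\tilde\chi_4\chi_5$ is the Fourier transform of $\tilde p$.

For $|t|>s$, expand $\tilde\chi_l$ according to the first index $i$ in its block with $f_i(\varepsilon_i)\le K$. Earlier factors have modulus at most $1/2$, and later ones at most $e^{-c}$. By Plancherel's theorem, the $i$-th factor has $L^2(\mathrm dt)$ norm at most $\sqrt{2\pi sK}$. So the $L^2$ norm of $\tilde\chi_l$ on $\{|t|>s\}$ is exponentially small in $n$. The same holds for $\tilde\chi^{(j)}$, by Leibniz's formula, and for $g^{(j)}$.

All the exponentially small terms are at most $Cn^{-2}\le CL^2$. Hence $\|(\tilde\chi-g)^{(j)}\|_2\le CL$. Plancherel's theorem with $j=0$ and $j=3$ completes the proof. ∎

### C. Upper Bound on the Gap

We show that, for every $\delta\in(0,1)$,
$$1-\mathbb V(p)\le\gamma^2/6+\delta L+C_\delta L^{3/2}. \tag{20}$$
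Put $f=\min\{\tilde p,2\phi\}=\phi(1+u)$, so that $|u|\le1$. Let $f^\sharp$ be the symmetric decreasing rearrangement of $f$. The map $a$ in Lemma 1 satisfies $a(v')-a(v)\ge v'-v$, which gives $\mathbb V(1_A)\ge|A|^3/12$. By (8),
$$\mathbb V(p)\ge\mathbb V(f)\ge\int x^2f^\sharp.$$

Let $D(f)=\int(f\log(f/\phi)-f+\phi)\ge0$. Rearrangement preserves $\int f$ and $\int f\log f$. Therefore
$$\int x^2(f-f^\sharp)=2D(f)-2D(f^\sharp)\le2D(f)\le\int\phi\,(u^2+|u|^3),$$
where the last step uses the power series of $(1+u)\log(1+u)-u$. Since $\int x^2p=1$,
$$1-\mathbb V(p)\le\int x^2e+\int x^2(\tilde p-f)+\int\phi\,(u^2+|u|^3). \tag{21}$$

Set $\rho=\min\{|r|/\phi,\ r^2/\phi^2\}$. We have $|u|\le|q|+\min\{|r|/\phi,1\}$ and $(\tilde p-f)/\phi\le(|q|-\frac12)_++(|r|/\phi-\frac12)_+$. Hence
$$u^2\le(1+\delta)q^2+(1+\delta^{-1})\rho,\qquad|u|^3\le4|q|^3+4\rho,\qquad\frac{\tilde p-f}\phi\le4|q|^3+2\rho.$$
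For $R\ge1$, Lemma 2 and Cauchy-Schwarz give
$$\int(1+x^2)\phi\rho\le\int_{|x|\le R}(1+x^2)\frac{r^2}\phi+\int_{|x|>R}(1+x^2)|r|\le C_RL^2+CLR^{-1/2}.$$
Insert these bounds in (21), use $\gamma^2\le L\le1$, and take $R$ large in terms of $\delta$. This proves (20).

### D. Lower Bound on the Gap

Let $\mu_0(x)=(x^2-3)/6$, so that $q=\gamma x\mu_0$ and $\int\phi x^2\mu_0^2=1/6$. Choose an even, smooth, compactly supported $\mu$ with $\int\phi x^2(\mu-\mu_0)^2\le\delta$. If $|\gamma|\,\|\mu'\|_\infty\le1/2$, let $w$ be the inverse of $z\mapsto z+\gamma\mu(z)$. Otherwise let $w$ be the identity.

Since $\mu$ is even, $\{|w|\le h/2\}$ is an interval $[x_0,x_0+h]$. Consequently,
$$\int\min\{p(x),p(x+h)\}\,\mathrm dx\le\int_{-\infty}^{x_0}p(x)\,\mathrm dx+\int_{x_0}^\infty p(x+h)\,\mathrm dx=\int_{\{|w|>h/2\}}p. \tag{22}$$

We claim that
$$1-\int w^2p\ge\gamma^2/6-\delta L-C_\delta L^{3/2}. \tag{23}$$
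If $|\gamma|\,\|\mu'\|_\infty>1/2$, this holds because $\gamma^2\le C_\delta|\gamma|^3$. Otherwise $w(x)=x$ outside the support of $\mu$, and $w=x-\gamma\mu+\gamma^2\mu\mu'+O_\delta(|\gamma|^3)$. Thus, uniformly in $x$,
$$x^2-w^2=2\gamma x\mu-\gamma^2(x\mu^2)'+O_\delta(|\gamma|^3).$$
Integrate against $p$. By Lemma 2, $\|p-\phi(1+q)\|_1\le CL$. Also $\int\phi x\mu=0$ and $\int\phi\,(x\mu^2)'=\int\phi x^2\mu^2$. We obtain
$$1-\int w^2p=\gamma^2\int\phi x^2(2\mu\mu_0-\mu^2)+O_\delta(L^{3/2}).$$
The integral on the right is at least $1/6-\delta$, which proves (23).

### E. Conclusion

Off $\mathcal G$, let $w$ be the identity, for which (22) also holds. Rescaling (22) and averaging shows that the function $G$ of the pair $(S_n,\mathbf Y^n)$ satisfies
$$G(h)\le\mathbb P\big(s|w(T)|>h/2\big). \tag{24}$$
The right side is non-increasing in $h$, so it also bounds $\sup_{h'\ge h}G(h')$. Hence $\overline{\mathsf{LB_{ZZ}}}(S_n|\mathbf Y^n)\le\mathbb E[s^2w(T)^2]$.

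Combining this with (15), (18), (20) and (23), both gaps in (7) differ from $\mathbb E[s^2\gamma^21_{\mathcal G}]/6$ by at most
$$\delta\,\mathbb E[s^2L1_{\mathcal G}]+C_\delta\,\mathbb E[s^2L^{3/2}1_{\mathcal G}]+o(1).$$
By (17), uniform integrability and $L\to0$, this is at most $C\delta+o(1)$. Moreover, $s^2\gamma^2\to(\mathbb E[\varepsilon^3])^2/\sigma^4$ a.s., and $s^2\gamma^21_{\mathcal G}\le CQ_n$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves (7).

For (6), assume only $\sigma^2<\infty$. Enlarge each observation to $\mathbf Y'=(\mathbf Y,\lfloor X/R+1/2\rfloor)$. This preserves A1, cannot increase any $P_e$, and makes the error bounded by $R$. Applying (7) to the enlarged model,
$$\liminf_{n\to\infty}\frac{\mathsf{LB_{ZZ}}(S_n|\mathbf Y^n)}n\ge\mathrm{mmse}(X|\mathbf Y')\ge\mathbb E\Big[\min_z\int_{-R/2}^{R/2}(x-z)^2f_{X|\mathbf Y}(x)\,\mathrm dx\Big].$$
The right side increases to $\sigma^2$ as $R\to\infty$, which proves (6). ∎

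*Remark 2.* The $M$-ary bounds of [2], [4] replace $G$ by
$$G_M(h)=\frac1{M-1}\,\mathbb E\int\Big(\sum_{j=0}^{M-1}F_j-\max_jF_j\Big)\mathrm dx,\qquad F_j=f_{X|\mathbf Y}(x+jh).$$
The integrand is at least $\sum_{j<M-1}\min\{F_j,F_{j+1}\}$, so $G_M\ge G$. Given an interval of length $h$, bound $\max_jF_j$ below by the term whose argument is nearest to that interval. The integral is then at most $M-1$ times the posterior mass outside the interval. Hence $G_M$ also satisfies (24), and Theorem 3 holds for every $M\ge2$.

## Appendix D: Computations for the Examples

Since $\frac12\int_{|x|<|x'|}|x-x'|\,\mathrm dx=x'^2$, every centered pdf $f$ of finite variance satisfies
$$\int x^2f-\mathbb V(f)=\frac12\iint_{|x|<|x'|}\big(f(x')-f(x)\big)_+\,|x-x'|\,\mathrm dx\,\mathrm dx'. \tag{25}$$

### A. Example 2

Let $\theta=1/8$. For small $\delta$, each of the three functions $G$ consists of peaks of width $O(\delta)$, with maxima at integers. The peak at $0$ contributes $O(\delta^2)$.

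For $X_1$ there is one further peak, of height $\theta$ at $h=2$. For $X_2$ there is one, of height $\theta$ at $h=3$. For the sum, the heights at $h=1,2,3,5$ are $\theta(1-\theta),\theta,\theta,\theta^2$. The three valley-filled bounds therefore tend to $\theta$, $9\theta/4$ and $9\theta/4+4\theta^2$, respectively.

### B. Example 3

The pdf of $S_2$ is proportional to $e^{-3x^2/4}(e^3+\cosh3x)$. It is non-increasing on $x\ge0$ if $6\sinh v\le v(e^3+\cosh v)$ for $v\ge0$. It suffices to check that $(6-v)\sinh v\le e^3v$.

- For $v\le3$, use $(\sinh v)/v\le(\sinh3)/3<e^3/6$.
- For $3\le v\le4$, the left side is at most $e^4<3e^3$.
- For $v\ge4$, it is at most $e^5/2<4e^3$.

By (25), $\mathbb V(S_2)=\mathsf{Var}(S_2)$.

The pdf of $S_3$ is $\frac18\big(\phi(x+3)+3\phi(x+1)+3\phi(x-1)+\phi(x-3)\big)$. Its second derivative at $0$ is $2\phi(3)>0$, so $0$ is a strict local minimum. By (25), $\mathbb V(S_3)<\mathsf{Var}(S_3)$.

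### C. Example 4

Let $X=Z+\xi$, with $Z$ standard normal and independent of $\xi$. Let $\xi$ take each of the values $\pm a_k$ with probability $\pi_k/2$, where $\pi_k=a_k^{-4}\log^3a_k$, and the value $0$ otherwise. The sequence $a_k$ increases as fast as required below. In particular, all moments of order below four are finite.

Fix $k$, and put $a=a_k$ and $n=\lfloor a^2/\log^2a\rfloor$. Let $H$ be the sum of all the $Z_i$ and of those $\xi_i$ with $|\xi_i|<a$. For sufficiently fast growth, the sub-Gaussian tail bound and a union bound give
$$\mathbb P(|H|\ge a/4)\le2\exp\Big(-\frac{\log^2a}{32(1+a_{k-1}^2)}\Big)\le a^{-2},\qquad\mathbb P\big(\max_i|\xi_i|>a\big)\le a^{-2}.$$
Let $I=(a/4,a/2)$ and $I'=(3a/4,5a/4)$. Outside these two events, $S_n$ is within $a/4$ of $a\mathbb Z$, so $\mathbb P(S_n\in I)\le2a^{-2}$. Considering a single jump of size $+a$ gives
$$\mathbb P(S_n\in I')\ge\big(\tfrac12-o(1)\big)a^{-2}\log a.$$
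Restricting (25) to $I\times I'$, where $|x-x'|\ge a/4$, yields
$$\mathsf{Var}(S_n)-\mathbb V(S_n)\ge\frac{a^2}{32}\big(\mathbb P(S_n\in I')-2\,\mathbb P(S_n\in I)\big),$$
which tends to infinity with $k$.
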